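# Sharp thresholds for convex blind deconvolution with diverse inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—An unknown filter of length $L$ is convolved with $N$ unknown inputs, each lying in its own known Gaussian subspace of dimension $K$. We determine when nuclear norm minimization recovers the filter and the inputs. For incoherent signals and $K\gg\log(LN)$, the conditions $L\gtrsim K$ and $N\gtrsim\log L/\log(L/K)$ suffice, and both orders are optimal. The theorem of Ahmed, Cosse and Demanet requires $L\gtrsim K\log^6L$ and $N\gtrsim\log^6L$. For a flat spectrum and inputs of equal energy we also locate the phase transition. For every fixed $N\ge3$ it occurs at $K\asymp L^{1-1/N}$. When $N\to\infty$ it is sharp and occurs at $K=L\min\{1/2,\sigma\}$, where $\sigma\in(0,1)$ solves $\sigma-1-\log\sigma=(\log L)/N$.**

## I. Introduction

An unknown filter $h\in\mathbb R^L$ acts by circular convolution on $N$ unknown inputs, and we record
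$$y_n=h*x_n,\qquad x_n=C_nm_n,\qquad n\in[N].$$
The $L\times K$ matrices $C_n$ are known and have independent $\mathcal N(0,1)$ entries. The filter and the concatenation $m\in\mathbb R^{KN}$ of the $m_n$ are fixed and nonzero. In communications, the $m_n$ are messages, the $C_n$ are codes, and $h$ is a channel that stays constant over $N$ transmissions.

The data are linear in $hm^{\mathrm T}$. For $X=[X_1,\dots,X_N]\in\mathbb R^{L\times KN}$, let $\mathcal A(X)_n$ be the sum of the convolutions of the columns of $X_n$ with the corresponding columns of $C_n$. Then $\mathcal A(hm^{\mathrm T})=\{y_n\}$. Ahmed, Cosse and Demanet [1], extending the single-input method of [2], proposed the program
$$\text{minimize }\|X\|_*\quad\text{subject to}\quad\mathcal A(X)=\{y_n\}.\tag{1}$$
We say that *recovery holds* when $hm^{\mathrm T}$ is its unique solution. Write $\hat h=Fh$ for the unitary DFT. The coherences of [1] are
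$$\mu_h^2=L\frac{\|\hat h\|_\infty^2}{\|h\|^2},\qquad\mu_m^2=N\max_n\frac{\|m_n\|^2}{\|m\|^2}.$$

The theorem of [1] gives recovery with probability $1-O(L^{-\beta})$ when $L\gtrsim\beta\mu_h^2K\log^6L$ and $N\gtrsim\beta\mu_m^2\log^6L$. Its two lemmas are stated there without proof. The long version [3] treats $S$-sparse filters and requires, up to coherences, $L\gtrsim(K+S\log^2S)\log^4(LN)$ and $N\gtrsim\log^2(LN)$. For arbitrary filters, Cosse [4] proves recovery when $L\gtrsim\mu_h^2K^{3/2}$ and $N\gtrsim\mu_m^2K^{1/2}$, up to logarithms. Ling and Strohmer [5] analyze a different, linear method for filters with nonvanishing spectrum, under $\min\{L/K,N\}\gtrsim\log^2(KN+L)$.

Our results for (1) come with converses, and depend on a third, random, coherence:
$$\mu_*^2=\frac{L}{\|h\|^2}\max_\ell\frac{|\hat h_\ell|^2}{s_\ell},\qquad s_\ell=\frac1{\|m\|^2}\sum_n|\hat x_n(\ell)|^2.\tag{2}$$
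Here $s_\ell$ is the total input power at frequency $\ell$, and has mean one. A frequency at which all inputs happen to be weak makes $\mu_*$ large, and one such frequency can defeat (1). Additional inputs make this less likely.

## II. Main Result

The first theorem holds in all dimensions.

**Theorem 1.** *There is an absolute constant $A_0$ with the following property. Let $\beta\ge1$. If*
$$Q:=\frac{L}{\mu_h^2(K+\beta\log L)}\ge A_0,\qquad N\ge A_0\,\beta\mu_m^2\,\frac{\log L}{\log Q},\tag{3}$$
*then recovery holds with probability at least $1-L^{-\beta}$.*

In particular, $L\gtrsim\mu_h^2(K+\beta\log L)$ and $N\gtrsim\beta\mu_m^2\log L$ suffice. If $Q$ is at least a fixed power of $L$, the required number of inputs does not grow with $L$.

The second theorem gives the constants and the converse. Since $\mu_*$ is random, each statement means that the probability that its inequality holds and its conclusion fails tends to zero.

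**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and consider a sequence of problems with $L\to\infty$ and $K/\log(LN)\to\infty$.*

*(a) If $\mu_h$ is bounded and $N/\mu_m^2\to\infty$, recovery holds when*
$$K\le(1-\varepsilon)\min\Big\{\frac{L}{2\mu_h^2},\frac L{\mu_*^2}\Big\}.$$

*(b) If $\mu_h$ is bounded, $N\ge3$ is fixed and $\mu_m=1$, recovery holds when*
$$K\le(1-\varepsilon)\,\frac{N-2}{N-1}\,\frac L{\mu_*^2}.$$

*(c) For any $h$, $m$ and $N$, the matrix $hm^{\mathrm T}$ is not a minimizer of (1) when*
$$K\ge(1+\varepsilon)\min\Big\{\frac{\|\hat h\|_0}2,\frac L{\mu_*^2}\Big\}.$$

The minima in (a) and (c) coincide when $|\hat h|$ is constant on its support, as for all-pass and ideal band-pass filters. They also coincide, for any filter, when $\mu_*^2\ge2\mu_h^2$. In the setting of (a) they differ by a factor of at most $2+o(1)$ in probability, because $s_\ell\to1$ at the peak frequency of $h$. Section IV evaluates the threshold and shows that both conditions in (3) have the optimal order.

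## III. Mathematical Argument

We construct exact dual certificates, in the sense of [6], without the golfing scheme of [7] used in [1]. The letters $C,c$ denote positive constants that may change between occurrences. Standard concentration inequalities and net bounds are used as in [8].

### A. Certificates

Normalize $\|h\|=\|m\|=1$, and put
$$a_n=\|m_n\|,\qquad\rho=\max_na_n^2=\mu_m^2/N,\qquad M=L/\mu_h^2.$$
We work in $V=F\mathbb R^L=\{v\in\mathbb C^L:v_{-\ell}=\bar v_\ell\}$, a real Euclidean space of dimension $L$. A standard Gaussian vector in $V$ is independent across the classes $\{\ell,-\ell\}$. Its coordinates are standard complex Gaussians, except at the one or two *real frequencies* $\ell=-\ell$, where they are standard real. Products of vectors are entrywise, and $^*$ denotes the adjoint.

Multiplying the rows of $FX$ by conjugate-symmetric phases preserves the nuclear norm and $\ker\mathcal A$. We may therefore identify $h$ with $(|\hat h_\ell|)_\ell\in V$, so that $0\le h_\ell\le M^{-1/2}$. Let $H=\operatorname{diag}(h)$.

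By rotation invariance we may take $m_n=a_ne_1$. Write $G_n=\overline{FC_n}=[g_n,B_n]$, where $g_n$ is the first column. All these columns are independent standard Gaussians in $V$. For $y\in\mathbb R^{KN}$ let $\Phi_\ell y=((G_ny_n)_\ell)_n\in\mathbb C^N$. Then $s_\ell=\|\Phi_\ell m\|^2=\sum_na_n^2|g_{\ell n}|^2$.

By concavity of the logarithm,
$$\mathbb Ee^{-ts_\ell}\le\prod_n(1+2ta_n^2)^{-1/2}\le(1+2t\rho)^{-1/(2\rho)}.$$
Taking $1+2t\rho=1/\theta$ gives
$$\mathbb P(s_\ell\le\theta)\le(e\theta)^{1/(2\rho)},\qquad0<\theta\le1.\tag{4}$$
Consequently $\mathbb Es_\ell^{-p}\le C(p)$ whenever $\rho\le1/(4p)$.

The range of $\mathcal A^*$ consists of the matrices
$$Y(\Lambda)=[\operatorname{diag}(\bar\lambda_1)G_1,\dots,\operatorname{diag}(\bar\lambda_N)G_N],\qquad\Lambda=(\lambda_n)_n\in V^N.$$
With $\lambda^\ell=(\lambda_{\ell n})_n$ denoting a row of $\Lambda$, we have $(Yy)_\ell=\langle\lambda^\ell,\Phi_\ell y\rangle$. Call $\Lambda$ *admissible* if $Ym=h$. Its residual $\operatorname{res}(\Lambda)=Y^*h-m$ is then orthogonal to $m$. Call $\Lambda$ *exact* if it is admissible and has zero residual.

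Let $T=\{hy^{\mathrm T}+vm^{\mathrm T}:y\in\mathbb R^{KN},v\in V\}$. We use the standard optimality conditions (see [6, Sec. 3]):

- $hm^{\mathrm T}$ is a minimizer if and only if some exact $\Lambda$ has $\|Y(\Lambda)\|\le1$.
- Recovery holds if $\mathcal A$ is injective on $T$ and some exact $\Lambda$ has $\|Y(\Lambda)-hm^{\mathrm T}\|<1$.

After a permutation of columns,
$$Y(\Lambda)-hm^{\mathrm T}=[U,Y'],\qquad U=[\bar\lambda_ng_n-a_nh]_n,\qquad Y'=[\operatorname{diag}(\bar\lambda_n)B_n]_n,\tag{5}$$
and $\operatorname{res}(\Lambda)=(U^*h,Y'^*h)$. The admissible multiplier with the shortest rows is $\Lambda^0$, given by
$$\lambda^0_{\ell n}=a_nh_\ell g_{\ell n}/s_\ell.\tag{6}$$
Its rows have squared norms $h_\ell^2/s_\ell$, with maximum $\mu_*^2/L$. It does not depend on the $B_n$.

### B. Three lemmas

The lemmas are proved in Section III-E. The first removes a residual at a cost independent of the dimensions.

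**Lemma 1.** *Let $\rho\le1/2$ and $2K\le(1-\varepsilon)M$. Almost surely $\mathcal A$ is injective on $T$. There is a random variable $\Gamma\ge\max_n\|HG_n\|$ with*
$$\mathbb P(\Gamma>x)\le N^2\big(C(\varepsilon)x^{-\varepsilon/8}\big)^M,\qquad x\ge1,$$
*such that for every admissible $\Lambda$ some exact $\tilde\Lambda$ satisfies $\|Y(\tilde\Lambda)-Y(\Lambda)\|\le\Gamma\|\operatorname{res}(\Lambda)\|$.*

The second is a consequence of a theorem of Bandeira and van Handel [9].

**Lemma 2.** *Fix $\Lambda$, and let $\sigma_r=\max_\ell\|\lambda^\ell\|$ and $\sigma_c=\max_n\|\lambda_n\|$. For $0<\delta\le1/2$ and $t\ge\log L$, with probability at least $1-e^{-t}$,*
$$\|Y'\|\le(1+\delta)(\sigma_r\sqrt K+\sigma_c)+C(\delta)\sigma_r\sqrt t.$$
*The same holds if $(B_n)_n$ is replaced by a centered Gaussian array with covariance at most the identity.*

When $K$ is comparable to $L$, the residual of $\Lambda^0$ does not tend to zero. Cancelling it requires multipliers that depend on the $B_n$, which Lemma 2 does not allow. We therefore draw the multiplier first, build a matrix that nearly annihilates its product with $h$, and show that this matrix is close to a standard Gaussian one. This is a version of the planting method [10], and the form of the planted matrix comes from Gaussian conditioning as in [11]. Below, $P_u$ is the orthogonal projection onto the real line through $u$.

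**Lemma 3.** *Let $3\le k\le M/2$ be an integer, $\tau_\ell=kh_\ell^2$ and $\eta=k^{-1/4}$. Let $g,\gamma,\xi$ and the $k$ columns of $B^\circ$ be standard Gaussians in $V$, and let $z\sim\mathcal N(0,I_k/k)$, all independent. Define*
$$\omega=h(g+\gamma)+\sqrt{(1-2\tau)/k}\;\xi,\qquad u=kh\omega,\qquad w=\gamma-u,$$
$$\tilde B=\big(I-(1-\eta)P_u\big)B^\circ(I-P_z)+\frac{wz^{\mathrm T}}{\|z\|^2}.\tag{7}$$
*Then $\omega$ and $w$ are independent, and*
$$\mathbb E|\omega_\ell|^2=1/k,\qquad\mathbb E\bar\omega_\ell g_\ell=h_\ell,\qquad\mathbb E\|\tilde B^*u\|^2\le3k+\eta^2k^2.$$
*On an extension of the probability space there is a standard Gaussian matrix $B^+$ with $k$ columns, independent of $g$, such that*
$$\mathbb E\|B^+-\tilde B\|_F^2\le C(\sqrt k+L/k+\log L).$$

### C. Proof of Theorem 1

We choose large absolute constants in the order $A_1,A_2,A_0$. Put $J=\lceil A_2\beta\log L/\log Q\rceil$. Since $Q\le L$, condition (3) with $A_0$ large gives
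$$A_2\le J\le\min\{1/\rho,\ \beta\log L\}\le L.$$

*Step 1: $J$ inputs of equal energy.* Consider the problem with $J$ inputs and $a_n=J^{-1/2}$. Let $Z$ be the minimum of $\|Y(\Lambda)-hm^{\mathrm T}\|^2$ over exact $\Lambda$. We claim that
$$\mathbb E\big[Z\mathbf 1_{Z>1/2}\big]\le L^{-\beta}/2.\tag{8}$$
Take $\Lambda=\Lambda^0$ in (5). Lemma 1 with $\varepsilon=1/2$ gives
$$Z\le(1+\Gamma)^2\|[U,Y']\|^2,\tag{9}$$
and $\Gamma\le C$ outside an event of probability $J^2e^{-M}$.

To bound $U$, let $\pi_{\ell n}=|g_{\ell n}|^2/(Js_\ell)$. The probability vector $\pi_\ell$ is independent of $s_\ell$, so $J\pi_{\ell n}=\mathbb E[|g_{\ell n}|^2\mid\pi_\ell]$. Row $\ell$ of $U$ is $h_\ell\nu_\ell$, where $\nu_\ell=J^{-1/2}(J\pi_{\ell n}-1)_n$, and $\|\nu_\ell\|^2\le\sum_n\pi_{\ell n}(J\pi_{\ell n})$. For unit $v$, Jensen's inequality gives
$$\mathbb E\langle\nu_\ell,v\rangle^2\le\frac2J,\qquad\mathbb Ee^{\|\nu_\ell\|^2/4}\le\mathbb E\big[J\pi_{\ell1}e^{J\pi_{\ell1}/4}\big]\le\mathbb E\big[|g_{\ell1}|^2e^{|g_{\ell1}|^2/4}\big]\le C.$$
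Fix $\delta\in(0,1/2)$ and apply Bernstein's inequality to $\sum_\ell h_\ell^2\langle\nu_\ell,v\rangle^2$ on a $1/2$-net. This gives $\|U\|^2\le8/J+4\delta$ outside an event of probability $5^Je^{-c\delta^2M}$.

To bound $Y'$, let $\theta=Q^{-1/4}$. By (4), $\min_\ell s_\ell\ge\theta$ outside an event of probability $L(e\theta)^{J/2}\le L^{1-A_2\beta/16}$. In that case
$$\sigma_r^2(K+\beta\log L)\le Q^{-3/4}.$$
Next, $\|\lambda_n\|^2=\sum_\ell h_\ell^2\pi_{\ell n}/s_\ell$. The variables $\mathbf 1_{s_\ell\ge\theta}\,\pi_{\ell n}/s_\ell$ lie in $[0,1/\theta]$ and have mean at most $1/(J-2)$. By Hoeffding's inequality, $\sigma_c^2\le1/(J-2)+\delta$ outside a further event of probability $Je^{-c\delta^2\theta^2M}$.

Apply Lemma 2 conditionally on the $g_n$, with $t=A_1\beta\log L$. Note that $M\ge\theta^2M\ge A_0^{1/2}\beta\log L$. For any given $A_1$, taking $\delta$ small and then $A_2,A_0$ large therefore yields
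$$\mathbb P(Z>1/2)\le5L^{-A_1\beta}.$$

We also have $\mathbb E\Gamma^8\le CJ^2$ by Lemma 1, and $\|Y(\Lambda^0)\|^2\le\max_\ell s_\ell^{-1}\sum_n\|G_n\|_F^2$. With (4), (9) and Cauchy–Schwarz, these give $\mathbb EZ^2\le L^C$, where $C$ does not depend on $A_0,A_1,A_2$. Another application of Cauchy–Schwarz proves (8) for a suitable $A_1$.

*Step 2: arbitrary energies.* The vector $(Ja_n^2)_n$ lies in $[0,1]^N$ and has sum $J$, so it is a convex combination of indicators of $J$-element sets. Let $S\subset[N]$ be a random $J$-element set, independent of the $G_n$, with $\mathbb P(n\in S)=Ja_n^2$.

Apply Step 1 to $(G_n)_{n\in S}$. Call the minimum $Z_S$, and write a minimizer as $(J^{-1/2}\omega_n^S)_{n\in S}$. Exactness says that
$$\frac1J\sum_{n\in S}\bar\omega_n^Sg_n=h,\qquad G_n^*H\omega_n^S=e_1.$$
Set $\lambda_n=a_n\mathbb E_S[\omega_n^S\mid n\in S]$, with $\lambda_n=0$ if $a_n=0$. Averaging the two identities shows that $\Lambda$ is exact for the original problem.

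Put $W_n^S=\operatorname{diag}(\bar\omega_n^S)G_n-he_1^{\mathrm T}$. For unit $v\in V$, convexity gives
$$\|(Y(\Lambda)-hm^{\mathrm T})^*v\|^2\le\mathbb E_S\frac1J\sum_{n\in S}\|(W_n^S)^*v\|^2\le\mathbb E_SZ_S\le\frac12+\mathbb E_S\big[Z_S\mathbf 1_{Z_S>1/2}\big].$$
By (8) and Markov's inequality, the right side is below $1$ with probability at least $1-L^{-\beta}$. Lemma 1 supplies injectivity on $T$. ∎

### D. Proof of Theorem 2

We write $o_P(1)$ for a quantity that tends to zero in probability. In (a) and (b), constants may depend on $\varepsilon$ and on the bound for $\mu_h$.

*Part (a).* We may assume $2K\le(1-\varepsilon)M$. Since $\log N=o(M)$, the variable $\Gamma$ is bounded in probability. Let $\mathcal R$ be the event $K\mu_*^2\le(1-\varepsilon)L$. By Lemma 1, it suffices to find an admissible $\Lambda$ such that, on $\mathcal R$,
$$\|[U,Y']\|\le\sqrt{1-\varepsilon/2}+o_P(1),\qquad\|\operatorname{res}(\Lambda)\|=o_P(1).\tag{10}$$

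Let $k=\lfloor M/2\rfloor\asymp L$. Take $N$ independent copies of the construction in Lemma 3, and let $B_n$ be the first $K-1$ columns of $B_n^+$. The matrices $G_n=[g_n,B_n]$ then have the correct joint law.

We set $\lambda_n=a_n(\omega_n+\Delta_n)$, where $\Delta$ is defined row by row. With $b_\ell=\sum_na_n^2\omega_{\ell n}\bar g_{\ell n}$, first try
$$\Delta_{\ell n}=(h_\ell-b_\ell)g_{\ell n}/s_\ell.$$
Keep this choice if it gives $K\|\lambda^\ell\|^2\le1-\varepsilon/2$. Otherwise use row $\ell$ of $\Lambda^0$, that is, $\Delta_{\ell n}=h_\ell g_{\ell n}/s_\ell-\omega_{\ell n}$. Both choices respect conjugate symmetry and give $(Ym)_\ell=h_\ell$. Thus $\Lambda$ is admissible, and $K\sigma_r^2\le1-\varepsilon/2$ on $\mathcal R$.

For every fixed $p$, we claim that
$$\sup_{\ell,n}\mathbb E|\sqrt k\,\Delta_{\ell n}|^p\to0.\tag{11}$$
Both $\sqrt k(b_\ell-h_\ell)$ and $k\sum_na_n^2|\omega_{\ell n}|^2-1$ are sums of independent centered subexponential variables with weights $a_n^2$. Their $L^p$ norms are therefore $O(\sqrt\rho)$, and $\rho\to0$. By (4) and Hölder's inequality, (11) holds for the first choice. Since $K/k\le1-\varepsilon+o(1)$, that choice is rejected with probability $o(1)$, uniformly in $\ell$. For the second choice, $\sqrt k\Delta_{\ell n}$ is bounded in $L^{2p}$. Cauchy–Schwarz now gives (11).

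Split $Y'=Y_1+Y_2+Y_3$ according to the two terms of (7) and the difference $B_n^+-\tilde B_n$, each restricted to its first $K-1$ columns.

*The term $Y_1$.* Condition on all $g_n,\gamma_n,\xi_n,z_n$. This fixes $\Lambda$, and the first terms of (7) form a centered Gaussian array with covariance at most the identity. By (11), $\mathbb E\sigma_c^4\le\sum_n\mathbb E\|\lambda_n\|^4\le C\rho\to0$. Lemma 2, with $t=\log L=o(K)$ and $\delta$ arbitrarily small, gives $\|Y_1\|\le\sqrt{1-\varepsilon/2}+o_P(1)$ on $\mathcal R$.

*The terms $U$ and $Y_2$.* The norm of $Y_2$ is at most that of the matrix with columns $\bar\lambda_nw_n/\|z_n\|$. In this matrix and in $U$, the contribution of $\Delta$ has Frobenius norm $o_P(1)$, by (11). What remains has columns $a_n\zeta_n$, with
$$\zeta_n=\bar\omega_nw_n/\|z_n\|\qquad\text{or}\qquad\zeta_n=\bar\omega_ng_n-h.$$
In both cases the $\zeta_n$ are independent, and they are centered by Lemma 3. Different frequency classes are uncorrelated, so $\zeta_n$ has covariance at most $(C/k)I$. Also $\mathbb E\|\zeta_n\|^4\le C$. Hence
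$$\mathbb E\|[a_n\zeta_n]_n\|^4\le\sum_{n,n'}a_n^2a_{n'}^2\mathbb E\langle\zeta_n,\zeta_{n'}\rangle^2\le C(\rho+L/k^2)\to0.$$

*The term $Y_3$.* Put $E_n=\|B_n^+-\tilde B_n\|_F^2$ and $\Theta_n=k\max_\ell(|\omega_{\ell n}|^2+|\Delta_{\ell n}|^2)$. We have $\mathbb EE_n\le C\sqrt L$ by Lemma 3, and $\mathbb EE_n^2\le CL^4$ by the triangle inequality. By (11), $\mathbb E\Theta_n^{22}\le CL$. Splitting according to whether $\Theta_n\le L^{1/4}$ gives
$$\mathbb E[\Theta_nE_n]\le L^{1/4}\mathbb EE_n+L^{-5/2}\mathbb E[\Theta_n^{11}E_n]\le CL^{3/4}.\tag{12}$$
Thus $\|Y_3\|^2\le(2/k)\sum_na_n^2\Theta_nE_n=o_P(1)$. This proves the first half of (10).

*The residual.* We know that $\|U^*h\|\le\|U\|=o_P(1)$. Block $n$ of $Y'^*h$ is $a_nB_n^*(u_n/k+H\Delta_n)$. Since $\|u_n/k\|^2\le\Theta_n/k$, its norm is at most
$$a_n\Big(\|\tilde B_n^*u_n\|/k+\sqrt{\Theta_nE_n/k}+\Gamma\|\Delta_n\|\Big).$$
By Lemma 3, (12) and (11), the squares of these bounds sum to $o_P(1)$. This proves (10).

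*Part (b).* At least $M/2$ frequencies have $h_\ell^2\ge1/(2L)$. As $N$ is fixed, the minimum of $s_\ell$ over them tends to zero in probability, so $\mu_*\to\infty$. Along any subsequence with $K\ge cL$, the inequality in (b) therefore has vanishing probability. We may thus assume $K/L\to0$, and then $\Gamma$ is bounded in probability.

Use $\Lambda^0$, with the notation of Step 1 for $J=N$. At a complex frequency, $\pi_\ell$ is uniform on the simplex and $\mathbb Es_\ell^{-1}=N/(N-1)$. We apply the weak law of large numbers with the vanishing weights $h_\ell^2$, noting that the real frequencies contribute $o_P(1)$. In probability,
$$\|\lambda_n\|^2\to\frac1{N-1},\qquad U^*U\to\frac{I-\mathbf 1\mathbf 1^{\mathrm T}/N}{N+1},\qquad U^*h\to0.$$
Conditionally on the $g_n$, the expectation of $\|Y'^*h\|^2+\|Y'^*U\|_F^2$ is at most $(N+1)(K/M)\|\Lambda^0\|_F^2=o_P(1)$. The residual is therefore $o_P(1)$, and
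$$\|[U,Y']\|^2\le\max\{1/(N+1),\|Y'\|^2\}+o_P(1).$$

Split the rows of $Y'$ at $s_\ell=\theta:=\sqrt{K/L}$. The rows with $s_\ell\ge\theta$ have $K\sigma_r^2\le\mu_h^2\theta\to0$ and $\sigma_c^2\le1/(N-1)+o_P(1)$. The other rows have $K\sigma_r^2\le K\mu_*^2/L$ and
$$\sigma_c^2\le\sum_\ell h_\ell^2s_\ell^{-1}\mathbf 1_{s_\ell<\theta}=o_P(1).$$
Apply Lemma 2 to each part and add the squared norms. When the inequality in (b) holds,
$$\|Y'\|^2\le\frac1{N-1}+\frac{K\mu_*^2}L+o_P(1)\le1-\varepsilon\frac{N-2}{N-1}+o_P(1).$$
Lemma 1 completes the certificate.

*Part (c).* Since $K\gg\log(LN)$, with probability tending to one every row of every $G_n$ has squared norm at least $(1-o(1))K$. Suppose that this holds and that some exact $\Lambda$ has $\|Y\|\le1$. The matrix $F^*Y$ is real, so $Y$ has the same norm over $\mathbb C$, and each of its rows has norm at most one. Hence
$$K\max_\ell\|\lambda^\ell\|^2\le1+o(1).\tag{13}$$
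Admissibility gives $h_\ell^2\le s_\ell\|\lambda^\ell\|^2$, and so $K\le(1+o(1))L/\mu_*^2$.

Now suppose $K\ge(1+\varepsilon)\|\hat h\|_0/2$. Restrict $g_n$ and $B_n$ to the frequencies with $h_\ell\ne0$, and let $\chi_n$ be the distance from the former to the range of the latter. Then $\chi_n^2$ is chi-squared with $(\|\hat h\|_0-K+1)_+\le(1-\varepsilon)K+1$ degrees of freedom. Thus $\max_n\chi_n^2\le(1-\varepsilon/2)K$ with probability tending to one.

Exactness gives $B_n^*H\lambda_n=0$ and $\langle g_n,H\lambda_n\rangle=a_n$, so $a_n\le\chi_n\|H\lambda_n\|$. By (13),
$$1=\sum_na_n^2\le\max_n\chi_n^2\sum_\ell h_\ell^2\|\lambda^\ell\|^2\le1-\varepsilon/2+o(1),$$
which is a contradiction. ∎

### E. Proofs of the lemmas

*Proof of Lemma 1.* Constants may depend on $\varepsilon$. We first treat pairs of inputs, by the small-ball and net method for least singular values (see, e.g., [12]).

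For $n\ne n'$ and $p=(p_1,p_\perp)$, $p'=(p_1',p'_\perp)$ in $\mathbb R^K$, let
$$\psi_\ell=\frac{|g_{\ell n'}(G_np)_\ell-g_{\ell n}(G_{n'}p')_\ell|}{(|g_{\ell n}|^2+|g_{\ell n'}|^2)^{1/2}}.$$
This is the distance in $\mathbb C^2$ from $((G_np)_\ell,(G_{n'}p')_\ell)$ to the complex line through $(g_{\ell n},g_{\ell n'})$. It depends on $p,p'$ only through $q=(p_1-p_1',p_\perp,p'_\perp)\in\mathbb R^{2K-1}$, so for the moment take $p_1'=0$. Define
$$\alpha=\max_n\|HG_n\|,\qquad\kappa=\min_{n\ne n'}\min_{\|q\|=1}\sum_\ell h_\ell^2\psi_\ell.$$
The last sum is a seminorm in $q$, and is at most $\alpha\|q\|$ by Cauchy–Schwarz.

Fix a unit $q$. Let $d=1$ at a real frequency and $d=2$ otherwise. The numerator of $\psi_\ell$ is the modulus of
$$p_1gg'+\|p_\perp\|g'b-\|p'_\perp\|gb',$$
where $g,g',b,b'$ are independent standard Gaussian scalars. Given $(g',b')$, this is a centered Gaussian with variance
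$$\big|p_1g'-\|p'_\perp\|b'\big|^2+\|p_\perp\|^2|g'|^2.$$
One of these two terms is the squared modulus of a Gaussian of variance at least $1/2$. The numerator therefore has negative moments of every order below $d$, uniformly in $q$. By Hölder's inequality, so does $\psi_\ell$. It follows that
$$\mathbb Ee^{-t\psi_\ell}\le(1+ct)^{-d(1-\varepsilon/2)},\qquad t\ge0.$$
For large $t$ this comes from the negative moment. For bounded $t$ it comes from $\mathbb P(\psi_\ell\ge c)\ge1/2$.

By independence and $h_\ell^2\le1/M$,
$$\mathbb E\exp\Big(-t\sum_\ell h_\ell^2\psi_\ell\Big)\le(1+ct/M)^{-(1-\varepsilon/2)M}.$$
For $\delta\le1$, the choice $t=M/\delta$ gives $\mathbb P(\sum_\ell h_\ell^2\psi_\ell\le2\delta)\le(C\delta^{1-\varepsilon/2})^M$.

Let $\alpha_0=\delta^{-\varepsilon/4}$. The unit sphere has a $(\delta/\alpha_0)$-net of at most $(3\alpha_0/\delta)^{(1-\varepsilon)M}$ points, so
$$\mathbb P(\kappa\le\delta,\ \alpha\le\alpha_0)\le N^2(C\delta^{\varepsilon/4})^M.$$
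Moreover $\mathbb E\|HG_n\|\le1+\sqrt{K/M}\le2$, and Gaussian concentration gives
$$\mathbb P(\alpha>\alpha_0)\le Ne^{-M(\alpha_0-2)_+^2/2}\le N(C/\alpha_0)^M.$$
Outside these two events, $\Gamma:=\alpha(1+2/\kappa)\le3\delta^{-2}$. This proves the tail bound, and shows that $\kappa>0$ almost surely.

We now combine the pairs. Let
$$\Psi(y)=\sum_\ell h_\ell^2\operatorname{dist}(\Phi_\ell y,\mathbb C\Phi_\ell m).$$
Suppose first that all $a_n>0$. Let $\psi_\ell^{nn'}$ and $q_{nn'}$ correspond to $p=y_n/a_n$ and $p'=y_{n'}/a_{n'}$. Letting each pair choose its own multiple of $\Phi_\ell m$ gives
$$\operatorname{dist}(\Phi_\ell y,\mathbb C\Phi_\ell m)^2\ge\frac12\sum_{n\ne n'}a_n^2a_{n'}^2(\psi_\ell^{nn'})^2.$$
By Minkowski's inequality,
$$\Psi(y)^2\ge\frac{\kappa^2}2\sum_{n\ne n'}a_n^2a_{n'}^2\|q_{nn'}\|^2=\kappa^2\Big(\sum_ny_{n1}^2-\langle y,m\rangle^2+\sum_n(1-a_n^2)\|y_{n\perp}\|^2\Big).$$
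Since $\kappa$ does not depend on $(a_n)$, the resulting bound extends by continuity to vanishing $a_n$. As $\rho\le1/2$,
$$\Psi(y)\ge\kappa\|y\|/2\qquad\text{for all }y\perp m.\tag{14}$$

Every element of $T$ can be written $hy^{\mathrm T}+vm^{\mathrm T}$ with $y\perp m$. If it lies in $\ker\mathcal A$, then $h_\ell\Phi_\ell y+\bar v_\ell\Phi_\ell m=0$ for all $\ell$. Hence $\Psi(y)=0$, so $y=0$, and then $v=0$. This proves injectivity.

Finally, consider all $\Lambda'\in V^N$ whose $\ell$th row is orthogonal to $\Phi_\ell m$ and has norm at most $h_\ell$. They satisfy $Y(\Lambda')m=0$ and
$$\|Y(\Lambda')y\|^2\le\sum_n\|HG_ny_n\|^2\le\alpha^2\|y\|^2.$$
The vectors $Y(\Lambda')^*h$ form a compact convex subset of $m^\perp$ with support function $\Psi$. By (14), this set contains the ball of radius $\kappa/2$ in $m^\perp$. A multiple of a suitable $\Lambda'$ therefore cancels $\operatorname{res}(\Lambda)$, and changes $Y$ by at most $(2\alpha/\kappa)\|\operatorname{res}(\Lambda)\|$. ∎

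*Proof of Lemma 2.* In the orthonormal basis of $V$ given by real and imaginary parts, $Y'$ has independent real Gaussian entries with variances $|\lambda_{\ell n}|^2$.

Consider any matrix with $L$ rows and independent $\mathcal N(0,b_{ij}^2)$ entries. Theorem 3.1 of [9] bounds its expected norm by
$$(1+\delta)\Big(\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\frac{5\max_{ij}|b_{ij}|\sqrt{\log L}}{\sqrt{\log(1+\delta)}}\Big).$$
Here the three maxima are at most $\sigma_r\sqrt K$, $\sigma_c$ and $\sigma_r$. By Jensen's inequality, reducing the covariance cannot increase the expected norm. Since $\|Y'\|$ is $\sigma_r$-Lipschitz in $(B_n)_n$, Gaussian concentration gives the tail bound. ∎

*Proof of Lemma 3.* We have $0\le\tau_\ell\le1/2$ and $\sum_\ell\tau_\ell=k$. Direct computation shows that $\omega$, $u$ and $w$ have diagonal covariances $1/k$, $\tau$ and $1-\tau$. The cross-covariance of $\omega$ with $g$ is $h$, and with $w$ it is $h-h=0$. Hence $w$ is independent of $(\omega,u)$.

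Put
$$r=\tilde B^*u=\eta(I-P_z)B^{\circ*}u+\langle w,u\rangle z/\|z\|^2.$$
Since $\mathbb E\langle w,u\rangle^2\le k$ and $\mathbb E\|z\|^{-2}=k/(k-2)\le3$, we get $\mathbb E\|r\|^2\le\eta^2k^2+3k$. Similarly,
$$\mathbb E\|\tilde B\|_F^2=(k-1)(L-1+\eta^2)+\frac{(L-k)k}{k-2}\le Lk-2k+C(\sqrt k+L/k).\tag{15}$$

To obtain the coupling we bound the entropy of $\tilde B$ from below. Let $\operatorname{Ent}$ denote differential entropy conditional on $(g,\xi)$, averaged over $(g,\xi)$. Put
$$D=\operatorname{diag}\Big(\frac\tau{1-\tau}\Big),\qquad\Sigma=\sum_\ell\log(1-\tau_\ell).$$
The vector $v=u-\tau\gamma$ is a function of $(g,\xi)$, and $w=(1-\tau)\gamma-v$. It follows that $u=v/(1-\tau)+Dw$. Since $w=\tilde Bz$,
$$r=\tilde B^*\frac v{1-\tau}+(\tilde B^*D\tilde B)z.$$
For fixed $(g,\xi,\tilde B)$ this is an affine change of variables from $z$ to $r$. It is almost surely invertible, because $\tilde B$ has a density and $D$ has rank at least $2k$. By subadditivity of entropy,
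$$\operatorname{Ent}(\tilde B)\ge\operatorname{Ent}(z)+\operatorname{Ent}(\tilde B\mid z)+\mathbb E\log\det(\tilde B^*D\tilde B)-\operatorname{Ent}(r).\tag{16}$$

Use an orthonormal basis of $\mathbb R^k$ that starts with $z/\|z\|$. The first column of $\tilde B$ is then $w/\|z\|$, with conditional covariance $(1-\tau)^2/\|z\|^2$. This column determines $u$. Given it, the other $k-1$ columns are independent Gaussians with covariance $I-(1-\eta^2)P_u$. Using $\mathbb E\log\|z\|\le0$, and the Gaussian maximum entropy bound for $r$, we obtain
$$\begin{aligned}\operatorname{Ent}(z)&=\tfrac k2\log(2\pi e/k),\\ \operatorname{Ent}(\tilde B\mid z)&\ge\tfrac{Lk}2\log(2\pi e)+\Sigma+k\log\eta,\\ \operatorname{Ent}(r)&\le\tfrac k2\log\big(2\pi e(\eta^2k+3)\big)\le\tfrac k2\log(2\pi e\eta^2k)+2\sqrt k.\end{aligned}\tag{17}$$

For the remaining term we claim that
$$\mathbb E\log\det(\tilde B^*D\tilde B)\ge k\log k-k-\Sigma-C\log L.\tag{18}$$
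Project the last $k-1$ columns of $D^{1/2}\tilde B$ orthogonally to the first, and call the result $\Xi$. The determinant equals
$$\|z\|^{-2}\|D^{1/2}w\|^2\det(\Xi^*\Xi).$$
The variable $\|D^{1/2}w\|^2$ is a sum of $\chi_1^2$ variables with weights $\tau_\ell$. By concavity, the first two factors contribute at least $\log k-C$ to (18).

Given $(g,\gamma,\xi,z)$, the columns of $\Xi$ are independent centered Gaussians with a common covariance $R$. As a quadratic form, $R$ agrees with $D$ on the vectors orthogonal to $D^{1/2}w$ and $D^{1/2}u$. By the Courant–Fischer theorem, its $j$th largest eigenvalue is at least the $(j+2)$th largest eigenvalue of $D$.

Let $\mathsf S$ be the elementary symmetric polynomial of degree $k-1$ in the eigenvalues of $R$. By the Cauchy–Binet formula in an eigenbasis of $R$, the ratio $\det(\Xi^*\Xi)/\mathsf S$ is a convex combination of squared determinants of standard Gaussian matrices of order $k-1$. Each of these is distributed as a product of independent variables $\chi_1^2,\dots,\chi_{k-1}^2$. Concavity and $\mathbb E\log\chi_j^2\ge\log j-2/j$ give
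$$\mathbb E\log\det(\Xi^*\Xi)\ge\mathbb E\log\mathsf S+\log(k-1)!-C\log k.$$

To bound $\mathsf S$, choose $0\le\tau'_\ell\le\tau_\ell$ with sum $k-1$, vanishing at two largest entries of $\tau$. This is possible because $\tau_\ell\le1/2$, which also gives $\sum_\ell\log(1-\tau'_\ell)\le\Sigma+2$.

By Darroch's theorem [13], if a sum of independent Bernoulli variables has an integer mean, that mean is its most likely value. With parameters $\tau'_\ell$, the value $k-1$ thus has probability at least $1/(L+1)$. By the eigenvalue comparison, this probability is at most $\mathsf S\prod_\ell(1-\tau'_\ell)$. Hence $\log\mathsf S\ge-\Sigma-C\log L$. Together with $\log k!\ge k\log k-k$, this proves (18).

Substituting (17) and (18) into (16) gives
$$\operatorname{Ent}(\tilde B)\ge\tfrac{Lk}2\log(2\pi e)-k-C(\sqrt k+\log L).$$
Let $\mathcal D$ be the relative entropy of the law of $\tilde B$ given $(g,\xi)$, with respect to the standard Gaussian law. By (15), the terms of order $k$ cancel:
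$$\mathbb E\mathcal D=\tfrac{Lk}2\log(2\pi)+\tfrac12\mathbb E\|\tilde B\|_F^2-\operatorname{Ent}(\tilde B)\le C(\sqrt k+L/k+\log L).$$

Talagrand's inequality [14] states that a law with relative entropy $\mathcal D$ with respect to the standard Gaussian law can be coupled to it with mean squared distance at most $2\mathcal D$. Apply it for each $(g,\xi)$, and draw $B^+$ from this coupling given $(g,\xi,\tilde B)$. The law of $B^+$ given $(g,\xi)$ is standard Gaussian, so $B^+$ is independent of $g$. ∎

## IV. Phase diagrams

The phase diagrams in [1] were obtained by simulation. For a flat spectrum, Theorem 2 lets us compute their limiting form.

**Corollary 1.** *Let $\mu_h=\mu_m=1$, $L\to\infty$ and $K/\log(LN)\to\infty$.*

*(i) Suppose $N\to\infty$, and let $\sigma\in(0,1)$ solve $\sigma-1-\log\sigma=(\log L)/N$. For fixed $\varepsilon>0$, the probability of recovery tends to $1$ if $K\le(1-\varepsilon)L\min\{1/2,\sigma\}$. It tends to $0$ if $K\ge(1+\varepsilon)L\min\{1/2,\sigma\}$.*

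*(ii) Suppose $N\ge3$ is fixed and $K/L^{1-1/N}\to x\in[0,\infty]$. Every limit point of the probability of recovery lies between $p\big(\tfrac{N-1}{N-2}x\big)$ and $p(x)$, where*
$$p(x)=\exp\Big(-\frac{(Nx)^N}{2\,N!}\Big).$$
*The upper bound $p(x)$ also holds for $N\le2$.*

*Proof.* Here $\mu_*^{-2}=\min_\ell s_\ell$. The complex frequencies supply $L/2+O(1)$ independent variables with $\mathbb P(s_\ell\le y)=\mathbb P(\mathrm{Poisson}(Ny)\ge N)$.

For fixed $N$, this probability is asymptotic to $(Ny)^N/N!$ as $y\to0$. The real frequencies exceed $xL^{-1/N}$ with probability tending to one. Hence $\mathbb P(\min_\ell s_\ell>xL^{-1/N})\to p(x)$ for finite $x$, and (ii) follows from Theorem 2(b) and (c).

For (i), let $I(y)=y-1-\log y$. The Chernoff and Stirling bounds give
$$\frac{e^{-NI(y)}}{e\sqrt N}\le\mathbb P(s_\ell\le y)\le e^{-NI(y)},\qquad0<y<1.$$
Fix $\delta\in(0,1)$. We have $I((1-\delta)\sigma)\ge I(\sigma)+c(\delta)$, and $s_\ell\to1$ in probability at the real frequencies. A union bound gives $\min_\ell s_\ell\ge(1-\delta)\sigma$ with probability tending to one.

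If $(1+\delta)\sigma<1$, then $I((1+\delta)\sigma)\le I(\sigma)-c(\delta)$, and independence gives $\min_\ell s_\ell\le(1+\delta)\sigma$ with probability tending to one. Otherwise $\min_\ell s_\ell\le s_1\le(1+\delta)^2\sigma$ with probability tending to one. Thus $\min_\ell s_\ell/\sigma\to1$ in probability, and Theorem 2(a) and (c) apply. ∎

Since $\sigma\le L^{-1/N}$, recovery in this setting requires $K\lesssim L^{1-1/N}$, and hence $N\gtrsim\log L/\log(L/K)$. This matches the second condition in (3). The first is matched by Theorem 2(c), because $\mu_*^2\ge\mu_h^2/s_\ell$ at the peak frequency.

The threshold in (i) increases with $N$ until
$$N=\frac{\log L}{\log2-1/2}\approx5.18\log L,$$
and equals $L/2$ from then on. A saturation in $N$ was observed numerically in [1], where the transitions were attributed to the count $LN\ge KN+L$. That count would allow $K=L(1-1/N)$. Program (1) falls short of it by a factor of order $L^{1/N}$ for fixed $N\ge3$, and by exactly a factor of two when $N$ is large.

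## V. Conclusion

Nuclear norm minimization recovers an arbitrary filter from diverse inputs once $L\gtrsim\mu_h^2(K+\beta\log L)$. The number of inputs required is at most of order $\beta\mu_m^2\log L$, and it decreases as the oversampling grows. For a flat spectrum and equal energies, three inputs already allow $K$ of order $L^{2/3}$, and about $5.18\log L$ inputs allow the largest possible value $K\sim L/2$.

The exact constant remains undetermined in two cases. Our bounds can differ by a factor of up to two for a spectrum that is not flat, and they differ by $(N-1)/(N-2)$ for fixed $N$. We prove no recovery result for $N=2$, and we do not treat noise.
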